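# Connected Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden units of a continuous neural network can be laid along a curve in weight space. We ask what the continuity of this curve does for training. For tanh units, generic inputs and a generic initial curve, we show that gradient flow with bounded weights has only two outcomes: the network fits the training set exactly, or it collapses to a single neuron. More generally, a hidden layer with $k$ connected components can only get stuck at an ordinary network with at most $k$ units, and this count is sharp. Making the two ends of the curve opposite rules out the collapse, unless the labels are exactly uncorrelated with the inputs. A compact one-dimensional set of neurons thus suffices for global optimality in every input dimension, whereas earlier mean-field guarantees for sigmoidal networks require the initial input weights to fill the whole space.

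## 1 Introduction

Le Roux and Bengio (2007) studied networks of the form

$$f(x)=\beta+\int_E a(z)\tanh\big(V(z)\cdot\tilde x\big)\,dz, \tag{1}$$

where $x\in\mathbb R^d$ and $\tilde x=(x,1)$. Their affine networks take $V$ to be a closed polygon. They asked whether $V$ has to be continuous, and answered in terms of quadrature and parameter counts. Separately, they suggested that these networks get stuck less easily than ordinary ones. We ask a question that joins the two remarks: *where can gradient descent get stuck if the hidden layer is connected?*

Let $E$ be a compact metric space, such as $[0,1]$, and let $dz$ be a probability measure that charges every nonempty open set. A neuron is a vector $\theta=(a,V)\in\mathbb R^{d+2}$. We write $V=(w,b)$, with $b$ the bias. Given examples $(x_j,y_j)_{j\le N}$, put

$$r_j=y_j-f(x_j),\qquad L=\tfrac12|r|^2,\qquad \phi(V)=\big(\tanh(V\cdot\tilde x_j)\big)_{j\le N},\qquad \Phi^r(V)=r\cdot\phi(V).$$

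We start from a continuous map $\theta_0:E\to\mathbb R^{d+2}$ and train all the weights. With $\Phi_t=\Phi^{r_t}$, the $\mathcal L^2$ gradient flow is

$$\dot a_t(z)=\Phi_t(V_t(z)),\qquad \dot V_t(z)=a_t(z)\nabla\Phi_t(V_t(z)),\qquad \dot\beta_t=\sum_j r_{t,j}. \tag{2}$$

This is also the mean-field limit of training for ordinary networks. Chizat and Bach (2018) proved, under regularity conditions, that if this flow converges in the Wasserstein distance $W_2$, then its limit is optimal. For sigmoidal units they need the initial neurons to separate $\mathbb R^{d+2}$, so every $V\in\mathbb R^{d+1}$ must be present from the start. Wojtowytsch (2020) requires all directions for ReLU units. Pham and Nguyen (2021) and Petit, Poon and Peyré (2026) use full support. The latter correct the proof for bounded activations and remark that their support assumption is unlikely to be sharp. In all these arguments, whichever neuron would improve the fit is already available. Thin initializations are covered in the lazy regime (Chizat, Oyallon and Bach, 2019), where the weights barely move. Yang et al. (2025) showed that training with small steps preserves the topology of the set of neurons.

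We show that connectedness can replace coverage. The inputs are called **generic** if their $Nd$ coordinates are algebraically independent over $\mathbb Q$, which holds almost surely when they have a joint density. The trajectory is called **bounded** if

$$\sup_t\int_E|\theta_t(z)|^p\,dz<\infty\quad\text{for some }p>2.$$

Under these two assumptions and a genericity condition on $\theta_0$, Section 2 proves that the limit either interpolates or has at most one neuron per component of $E$. Section 3 removes the second possibility with a sign change.

Like the mean-field theorems above, ours are conditional on the trajectory. Our boundedness assumption implies $W_2$ convergence, so it is somewhat stronger than theirs, and we need a finite sample. The gain is in the initialization: an unbounded set of dimension at least $d+1$ is replaced by a curve, which may be arbitrarily short.

## 2 Connected neural networks

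### 2.1 Core idea

Equation 2 is a locally Lipschitz differential equation in $C(E,\mathbb R^{d+2})\times\mathbb R$. It satisfies $\dot L=-G^2$, where

$$G^2=\Big(\sum_jr_j\Big)^2+\int_E\Big(\Phi^r(V)^2+a^2|\nabla\Phi^r(V)|^2\Big)dz. \tag{3}$$

Hence $|r_t|\le|r_0|$, so $a_t$ grows at most linearly and $V_t$ at most quadratically. The flow therefore exists for all time.

Differentiating the first equation of (2) gives, for every neuron,

$$\ddot a=|\nabla\Phi_t(V)|^2\,a+\dot r\cdot\phi(V). \tag{4}$$

This is the equation of a forced inverted pendulum. A neuron that settles away from the critical points of $\Phi_\infty$ must stay balanced at $a=0$. We will see that balanced neurons lie on an analytic hypersurface, which a generic curve cannot follow. All neurons must then approach critical points. Apart from constant neurons, these points are isolated, so a connected layer can use only one of them.

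Excluding unstable limits through their stable manifolds is a familiar idea (Lee et al., 2016). Here it is applied to individual neurons, in a field that depends on the whole trajectory.

### 2.2 Nowhere flat initializations

An analytic hypersurface is a set $\{H=0\}$, where $H$ is real analytic with nonvanishing gradient on an open subset of $\mathbb R^{d+2}$. We call $\theta_0$ **nowhere flat** if it maps no nonempty open subset of $E$ into an analytic hypersurface.

**Lemma 1.** *The following are nowhere flat:*

1. *the identity map of a full-dimensional cube in $\mathbb R^{d+2}$;*
2. *almost every Brownian path $[0,1]\to\mathbb R^{d+2}$;*
3. *a residual set of curves in $C^\infty([0,1],\mathbb R^{d+2})$, and in each of its subspaces $\theta(1)=\theta(0)$ and $\theta(1)=-\theta(0)$.*

*Proof.* The first claim is clear. For the second, Blumenthal's zero-one law shows that, almost surely, the secant directions at every rational time accumulate on the whole sphere. On a hypersurface they accumulate only in a hyperplane.

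For the third, suppose an arc lies in an analytic hypersurface. Near some rational $q\in(0,1)$, one coordinate $\theta^i$ is then an analytic function of the others. For some integer $M\ge1$, this function is holomorphic and bounded by $M$ on the polydisc of radius $1/M$ around the point in question. Put

$$B_n=1+\max_{l\ne i,\ 1\le m\le n}|(\theta^l)^{(m)}(q)|.$$

Replace the other coordinates by their Taylor polynomials of degree $n$, and apply Cauchy's estimate on a disc of radius $1/(2MB_n)$. This gives

$$|(\theta^i)^{(n)}(q)|\le n!\,M(2MB_n)^n\quad\text{for all }n\ge1.$$

For fixed $(i,q,M)$ these inequalities define a closed set. It has empty interior, because a neighborhood controls only finitely many derivatives, and a bump added to $\theta^i$ near $q$ can make the next one arbitrarily large. There are countably many triples $(i,q,M)$. □

### 2.3 Where can the neurons settle?

In this subsection the data are arbitrary, and we assume only that

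$$\int_0^\infty|\dot r_t|\,dt<\infty. \tag{5}$$

Thus $r_t$ has a limit $r_\infty$. Define

$$\varepsilon(t)=\sqrt N\int_t^\infty|\dot r_s|\,ds,\qquad \eta(t)=\frac1t\Big(1+\|a_0\|_\infty+\int_0^t\varepsilon(s)\,ds\Big).$$

Then $\eta\ge\varepsilon$, and $\eta$ decreases to $0$.

**Lemma 2.** *Under (5), every neuron satisfies, for all $t>0$,*

$$|\dot a_t|\le\eta(t),\qquad \int_t^\infty|a_s|\,|\nabla\Phi_s(V_s)|^2\,ds\le2\eta(t).$$

*Proof.* Fix $z$ and write $q=|\nabla\Phi_t(V_t)|^2$. By (4), the second derivative of $\sqrt{a^2+\delta^2}$ is at least $qa^2/\sqrt{a^2+\delta^2}+\dot\varepsilon$. Letting $\delta\to0$ gives Kato's inequality $|a|''\ge q|a|+\dot\varepsilon$ in the sense of distributions.

Let $P$ be the right derivative of $|a|$, so that $|P|=|\dot a|$. For $s\le t$ we obtain

$$P(t)-\varepsilon(t)\ \ge\ P(s)-\varepsilon(s)+\int_s^tq|a|. \tag{6}$$

By (3), $\int_0^\infty\dot a^2\,dt<\infty$ for almost every $z$. For such $z$, the nondecreasing function $P-\varepsilon$ must tend to $0$, so $P\le\varepsilon$. This is equivalent to $|a_t|-|a_s|\le\int_s^t\varepsilon$ for all $s\le t$, which is a closed condition on $z$. It therefore holds for every $z$.

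Equation 6 also gives $P(s)\le P(t)+\varepsilon(s)$ for $s\le t$. Integrating in $s$,

$$0\le|a_t|\le|a_0|+tP(t)+\int_0^t\varepsilon,$$

so $P(t)\ge-\eta(t)$. This proves the first bound. Finally, (6) and $P\le\varepsilon$ give $\int_t^\infty q|a|\le\varepsilon(t)-P(t)\le2\eta(t)$. □

**Theorem 1.** *If $\theta_0$ is nowhere flat and (5) holds, then*

$$\lim_{t\to\infty}\ \sup_{z\in E}|\nabla\Phi_\infty(V_t(z))|=0.$$

*Proof.* Suppose not. Then there are $c>0$, arbitrarily large times $T$, and points $v_0\in V_T(E)$ with $\lambda:=|\nabla\Phi_\infty(v_0)|\ge c$. Write $\eta=\eta(T)$ and $\rho=\sqrt\eta$. All constants below are independent of $T$, which we take large.

*Nearby neurons are trapped.* Consider the nonempty open set

$$U=\{z:|V_T(z)-v_0|<\eta\}.$$

Let $z\in U$. As long as $|V_t(z)-v_0|\le\rho$, we have $|\nabla\Phi_t(V_t)|^2\ge c^2/2$. Lemma 2 then bounds $\int_T^t|a|$ by $4\eta/c^2$, so $|V_t-v_0|=O(\eta)<\rho$. The neuron therefore never leaves this ball. Using also $|a_t|\le\int_t^{t+1}|a|+\eta$, we get

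$$\int_T^\infty|a_t|\,dt+\sup_{t\ge T}|a_t|+\sup_{t\ge T}|V_t-v_0|<C_0\eta. \tag{7}$$

*Trapped neurons satisfy an analytic equation.* We use the Lyapunov–Perron method. For this step, shift time so that $T$ becomes $0$.

The map $\phi$ extends holomorphically, with bounded derivatives, to a complex strip around $\mathbb R^{d+1}$. Choose $K\ge1$ with $|\nabla\Phi_t|\le K/2$ on this strip for all $t$. Put $Q_t=\sum_i(\partial_i\Phi_t)^2$. Let $B$ be the closed ball of radius $\rho$ in

$$\mathcal L^1(\mathbb R_+,\mathbb C)\times C_b(\mathbb R_+,\mathbb C^{d+1}),\qquad \|(a,W)\|=\max\big(K\|a\|_1,\|W\|_\infty\big).$$

For $(a,W)\in B$, set $V=v_0+W$ and

$$\chi(s)=\big(Q_s(V(s))-\lambda^2\big)a(s)+\dot r_s\cdot\phi(V(s)).$$

We have $Q_s(V(s))-\lambda^2=O(\rho)$, $\|a\|_1\le\rho$ and $\int|\dot r|\le\eta$. Hence $(a,W)\mapsto\chi$ is $O(\rho)$-Lipschitz from $B$ to $\mathcal L^1$.

For complex $(\alpha,v)$ with $|\alpha|<C_0\eta$ and $|v-v_0|<C_0\eta$, define a map $(a,W)\mapsto(\hat a,\hat W)$ by

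$$\hat a(t)=\alpha e^{-\lambda t}-\int_0^\infty\frac{e^{-\lambda|t-s|}-e^{-\lambda(t+s)}}{2\lambda}\,\chi(s)\,ds,$$

$$\hat W(t)=v-v_0+\int_0^ta(s)\nabla\Phi_s(V(s))\,ds.$$

The first integral operator has norm at most $\lambda^{-2}$ on $\mathcal L^1$. The map is therefore $(\frac12+O(\rho))$-Lipschitz, and it sends $0$ to a point of norm $O(\eta)$. So it is a contraction of $B$.

Its fixed point is $O(1)$-Lipschitz in $(\alpha,v)$. As the uniform limit of the iterates of $0$, it is also holomorphic in $(\alpha,v)$ and real for real arguments. With $\chi$ evaluated at the fixed point, put

$$H(\alpha,v)=\Phi_0(v)+\lambda\alpha+\int_0^\infty e^{-\lambda s}\chi(s)\,ds.$$

Then $H$ is analytic and $\partial_\alpha H=\lambda+O(\rho)\ne0$.

Now take a neuron of $U$, with present position $(\alpha,v)$. By (7), its future trajectory lies in $B$. By (4), both $a$ and $\hat a$ are bounded solutions of $u''-\lambda^2u=\chi$ with $u(0)=\alpha$, so they coincide. The trajectory is thus the fixed point. Differentiating $\hat a$ at $0$ and using $\dot a(0)=\Phi_0(v)$ gives $H(\alpha,v)=0$.

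*Conclusion.* In the original time variable, $\theta_T(U)$ lies in an analytic hypersurface. With the path $r_t$ regarded as given, the time-$T$ map of the single-neuron equation in (2) is an analytic diffeomorphism of $\mathbb R^{d+2}$. Hence $\theta_0(U)$ also lies in an analytic hypersurface, a contradiction. □

The uniformity in $z$ is essential. The part of a curve that joins two clusters of neurons may carry vanishing mass, so an almost-everywhere statement would miss it.

### 2.4 Isolated critical points

We have no control over $r_\infty$, so we need a statement that holds for all residuals at once. It comes from the following theorem of Ax (1971).

> If $t_1,\dots,t_m\in\mathbb C[[s]]$, with $m\ge1$, have no constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(t_1,\dots,t_m,e^{t_1},\dots,e^{t_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

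Note that, for generic inputs, any $d+1$ or fewer of the $\tilde x_j$ are linearly independent.

**Lemma 3.** *For generic inputs and every $r\ne0$, each critical point $(w,b)$ of $\Phi^r$ with $w\ne0$ is isolated.*

*Proof.* Discard the examples with $r_j=0$, and let $n$ be the number that remain. A critical point satisfies

$$\sum_jr_j\operatorname{sech}^2(V\cdot\tilde x_j)\,\tilde x_j=0. \tag{8}$$

The remaining $\tilde x_j$ are thus dependent, so they span $\mathbb R^{d+1}$.

Suppose the point is not isolated. The curve selection lemma for analytic sets (Łojasiewicz, 1965) gives a nonconstant analytic arc $V(s)$ of critical points starting from it. Put

$$t_j(s)=2\big(V(s)-V(0)\big)\cdot\tilde x_j,\qquad \Lambda=\Big\{m\in\mathbb Q^n:\sum_jm_jt_j=0\Big\}.$$

Let $\kappa=\dim\Lambda$, so $\kappa<n$. Let $\omega$ be the dimension of the real span $\mathcal W$ of the vectors $\sum_jm_j\tilde x_j$, $m\in\Lambda$. Since $V(s)-V(0)$ is orthogonal to $\mathcal W$, we have $\omega\le d$, and the $t_j$ generate a field of transcendence degree at most $d+1-\omega$.

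By (8), the $n$ functions $\sigma_j=\operatorname{sech}^2(V(s)\cdot\tilde x_j)$ satisfy $d+1$ independent linear relations. Each $e^{t_j}$ is algebraic over $\mathbb C(\sigma_j)$, so the $e^{t_j}$ generate a field of transcendence degree at most $n-d-1$. Applying Ax's theorem to $n-\kappa$ independent $t_j$ gives

$$n-\kappa+1\le(d+1-\omega)+(n-d-1),\qquad\text{that is,}\qquad\omega\le\kappa-1.$$

Take a basis of $\Lambda$ and form the $\kappa\times(d+1)$ matrix with rows $\sum_jm_j\tilde x_j$. It has rank $\omega$. The entries of its first $d$ columns are algebraically independent over $\mathbb Q$, so $\omega\ge\min(\kappa,d)$. It follows that $\omega=d$ and $\kappa\ge d+1$.

The last column is rational. If it were nonzero, some minor of order $d+1$ would be a nonzero rational polynomial in the independent entries, contradicting $\omega=d$. Hence $\mathcal W=\mathbb R^d\times\{0\}$, and only the bias varies along the arc.

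By analytic continuation, (8) then holds at $(w,b)$ as an identity between meromorphic functions of $b$. For $c=w\cdot x_1$, the double pole at $b=-c+i\pi/2$ gives

$$\sum_{j:\,w\cdot x_j=c}r_j\tilde x_j=0.$$

These $\tilde x_j$ are orthogonal to $(w,-c)\ne0$. There are thus at most $d$ of them and they are independent, a contradiction. □

### 2.5 Bounded trajectories

We now deduce (5) from boundedness. For finite networks this follows from Kurdyka (1998); see also Kranz et al. (2025). We adapt Kurdyka's argument by reducing to finitely many neurons with variable masses.

The real field with exponentiation is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998). A definable family of nonempty sets admits a definable selection. A definable function on $(0,\delta)$ is $C^1$, monotone and of constant sign once $\delta$ is small enough.

**Lemma 4.** *Fix the data, $p>2$, $R>0$ and $\ell\ge0$. There are $\delta>0$ and a continuous nondecreasing $\psi$ with $\psi(0)=0$ such that the following holds. If a solution of (2) satisfies $|\beta|\le R$, $\int|\theta|^p\le R$ and $\ell\le L<\ell+\delta$ on $[t_1,t_2]$, then*

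$$\int_{t_1}^{t_2}G\,dt\le\psi(L_{t_1}-\ell).$$

*Consequently, a bounded trajectory satisfies (5), $\beta_t$ converges, and $\theta_t$ converges in $\mathcal L^2$ and almost everywhere.*

*Proof.* Let $g(s)$ be the infimum of $G$ over all networks with $|\beta|\le R$, $\int|\theta|^p\le R$ and $L=\ell+s$. Given such a network with residual $r$, consider the map

$$\theta\mapsto\big(a\phi(V),\ \Phi^r(V)^2+a^2|\nabla\Phi^r(V)|^2,\ |\theta|^p\big)\in\mathbb R^{N+2}.$$

Its mean lies in the convex hull of its range. By Carathéodory's theorem, $N+3$ neurons $\theta_i$ with masses $m_i$ give the same mean, and hence the same $r$, $G$ and $p$-th moment. So $g$ is definable.

If no admissible network exists for small $s>0$, then $L=\ell$ and $G=0$ on $[t_1,t_2]$. Otherwise, select definably, for $s\in(0,\delta)$, an admissible finite network with $G\le\max(2g(s),s)$. Shrink $\delta$ and discard the neurons with $m_i\equiv0$. Differentiating $L=\ell+s$ in $s$ and using (3) gives $1\le G\nu$, where

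$$\nu=|\beta'|+\sum_i\Big(\frac{|\theta_i||m_i'|}{\sqrt{m_i}}+\sqrt{m_i}\,|\theta_i'|\Big).$$

Since $|\theta_i|\le(R/m_i)^{1/p}$,

$$\nu\le|\beta'|+\sum_i\Big(\tfrac32R^{1/p}m_i^{-1/2-1/p}|m_i'|+|(\sqrt{m_i}\,\theta_i)'|\Big).$$

The functions $\beta$ and $m_i$, and the coordinates of $\sqrt{m_i}\,\theta_i$, are bounded and monotone. As $\frac12+\frac1p<1$, the function $\nu$ is integrable.

Thus $1/\max(2g(s),s)$ is integrable near $0$. Since $2g(s)-s$ has constant sign and $1/s$ is not integrable, $2g(s)>s$ and $1/g$ is integrable. Put $\psi(s)=\int_0^s1/g$. While $L>\ell$,

$$-\frac d{dt}\psi(L-\ell)=\frac{G^2}{g(L-\ell)}\ge G.$$

If $L$ reaches $\ell$, then $G=0$ on the rest of the interval. This proves the inequality.

On a bounded trajectory, $\beta$ is bounded because $r$ and $\|a\|_1$ are. Taking $\ell=\lim L_t$ gives $\int_0^\infty G\,dt<\infty$. The remaining claims follow from $|\dot\beta|\le G$, $\|\dot\theta\|_1\le\|\dot\theta\|_2\le G$ and $|\dot r|\le C(1+\|a\|_2)G$. □

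### 2.6 One neuron per component

**Theorem 2.** *Let the inputs be generic and the labels arbitrary. Suppose that $E$ has $k$ connected components, that $\theta_0$ is nowhere flat, and that the trajectory is bounded. Then the flow converges to a network $f_\infty$, and either $f_\infty(x_j)=y_j$ for all $j$, or*

$$f_\infty(x)=\beta^*+\sum_{i=1}^kA_i\tanh(V_i^*\cdot\tilde x)\qquad\text{for all }x\in\mathbb R^d.$$

*More precisely, if $r_\infty\ne0$, then on each component either $w_\infty=0$ almost everywhere, or $V_t$ converges uniformly to a single point $(w^*,b^*)$ with $w^*\ne0$.*

*Proof.* Lemma 4 gives convergence and (5). Suppose $r_\infty\ne0$, and fix a component $E_i$. If $w_\infty=0$ almost everywhere on $E_i$, this component contributes a constant to $f_\infty$.

Otherwise some neuron of $E_i$ has $V_t(z)\to V^*=(w^*,b^*)$ with $w^*\ne0$. By Theorem 1, $V^*$ is a critical point of $\Phi_\infty$, and by Lemma 3 it is isolated. So $|\nabla\Phi_\infty|$ is bounded away from zero on any given small sphere around $V^*$.

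By Theorem 1, the set $V_t(E_i)$ avoids this sphere for large $t$. It is connected and contains a point inside the sphere, so it lies entirely inside. Thus $V_t\to V^*$ uniformly on $E_i$, and the component contributes $\big(\int_{E_i}a_\infty\big)\tanh(V^*\cdot\tilde x)$. □

In particular, under these assumptions, a connected network that ever beats the best one-neuron network goes on to reach zero loss.

#### 2.6.1 Is the count sharp?

It is. The construction below splits each unit of a local minimum into a cluster, in the spirit of Fukumizu and Amari (2000).

**Theorem 3.** *Let $E$ have $k$ components and let $N\ge1+k\binom{d+3}2$. For almost all inputs, there are labels and a nonempty set of initializations, open in the uniform norm, with the following property. The weights stay uniformly bounded, and they converge to a network of positive loss that needs exactly $k$ hidden units.*

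*Proof.* Fix $w\ne0$ and distinct $b_1,\dots,b_k$, and let $V_i^*=(w,b_i)$. As functions of $x$, the constant $1$ and the $V$-derivatives of order at most two of $\tanh(V\cdot\tilde x)$ at the $V_i^*$ are linearly independent. This follows from the usual pole argument (Fefferman, 1994). Indeed, a relation has the form

$$c+\sum_i\sum_{n\le2}P_{i,n}(x)\tanh^{(n)}(w\cdot x+b_i)=0$$

with polynomial coefficients. On a generic line, the poles belonging to different $i$ are disjoint. For each $i$, the nonzero $P_{i,n}$ with largest $n$ would have to vanish at infinitely many points, which is impossible.

By analyticity, the evaluations of these $1+k\binom{d+3}2$ functions at almost all inputs are independent. For any $\gamma>0$ we can therefore find $r^*$, proportional to $\gamma$, such that $\sum_jr_j^*=0$ and $\Phi^*=\Phi^{r^*}$ satisfies

$$\Phi^*(V_i^*)=0,\qquad\nabla\Phi^*(V_i^*)=0,\qquad\nabla^2\Phi^*(V_i^*)=-\gamma I.$$

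Take $y=\sum_i\phi(V_i^*)+r^*$ and $\ell=\frac12|r^*|^2>0$. Expanding the square shows that every network satisfies

$$L=\ell-\int_Ea\,\Phi^*(V)\,dz+\tfrac12|r-r^*|^2. \tag{9}$$

Choose small disjoint closed balls $B_i$ centered at the $V_i^*$, on which $\nabla^2\Phi^*\preceq-\frac\gamma2I$. Let $m_i$ be the mass of the component $E_i$. Let $\mathcal U$ be the set of networks with $|\beta|\le1$ such that, on each $E_i$, $|a-1/m_i|\le\frac12$ and $V\in B_i$.

Start within uniform distance $\tau$ of the network with $\beta=0$ and $\theta=(1/m_i,V_i^*)$ on $E_i$. Below, $o(1)$ refers to $\tau\to0$, uniformly up to the exit time from $\mathcal U$.

By (9), $\ell\le L_t\le\ell+o(1)$ and $r_t=r^*+o(1)$. By Lemma 4, $\int G\,dt$ and $\int|\dot r|\,dt$ are $o(1)$. Hence $\nabla^2\Phi_t\preceq-\frac\gamma4I$ on $B_i$. By the implicit function theorem, $\Phi_t$ has an interior maximizer $c_i(t)=V_i^*+o(1)$ on $B_i$, with $\int|\dot c_i|\,dt=o(1)$.

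For $z\in E_i$, the distance $D=|V_t(z)-c_i(t)|$ satisfies $\dot D\le-\frac\gamma8D+|\dot c_i|$, because $a\ge\frac12$. Therefore $\sup D$ and $\int D\,dt$ are $o(1)$. It follows that $\int|\dot a(z)-\dot a(z')|\,dt=o(1)$ for $z,z'\in E_i$. The mean of $a$ on $E_i$ and the bias $\beta$ move by $O(\int G\,dt)=o(1)$.

So every weight moves by $o(1)$, and for small $\tau$ the flow never leaves $\mathcal U$. The differential inequality then gives $D\to0$. The limit has loss at least $\ell$. It consists of $k$ nonconstant units with positive output weights, no two of them equal up to sign. Such a tanh network cannot be written with fewer units (Sussmann, 1992). □

With $k=1$, this shows that closed curves can get stuck. Periodic closure is the choice made by Le Roux and Bengio. We now close the curve differently.

## 3 Twisted neural networks

Call the initialization **twisted** if $E$ is connected and $\theta_0(z_-)=-\theta_0(z_+)$ for some $z_-,z_+\in E$. Since tanh is odd, $\theta$ and $-\theta$ compute the same function. A curve with $\theta_0(1)=-\theta_0(0)$ is thus still a closed loop of hidden units.

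By Lemma 1, a generic smooth curve with opposite ends is twisted and nowhere flat. So are a Brownian path started at the origin and a centered cube of any size.

The vector field in (2) is odd in $\theta$, so

$$\theta_t(z_-)=-\theta_t(z_+)\qquad\text{for all }t. \tag{10}$$

### 3.1 Global optimality

**Theorem 4.** *Let the inputs be generic, let $\bar y$ be the mean label, and suppose that*

$$\sum_j(y_j-\bar y)\,x_j\ne0. \tag{11}$$

*Then every bounded trajectory with a twisted, nowhere flat initialization converges to a network that fits the training set exactly.*

*Proof.* Suppose $r_\infty\ne0$. By (10), $V_t$ cannot converge uniformly to a nonzero point. Theorem 2 therefore gives $w_\infty=0$ almost everywhere, so $f_\infty$ is a constant $c$.

Some neuron has $V_t(z)\to(0,b)$, and this point is critical by Theorem 1. Equation 8 becomes $\sum_j(y_j-c)\tilde x_j=0$. Its last coordinate gives $c=\bar y$, and the others contradict (11). □

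For generic inputs, (11) holds for every nonconstant vector of rational labels. This covers every labeling by $\pm1$ that uses both classes.

#### 3.1.1 Are both conditions on the initialization needed?

The twist is needed. In Theorem 3, the sum $\sum_i\tanh(w\cdot x_j+b_i)$ is strictly increasing in $w\cdot x_j$, so the labels satisfy (11) when $\gamma$ is small.

Nowhere flatness is needed too. Let $r_j=y_j-\bar y$. Under (11), the odd function $\Phi^r$ has nonzero gradient at the origin, so its zero set contains an arc joining two opposite points. Placing the $V(z)$ on this arc, with $a=0$ and $\beta=\bar y$, gives a twisted stationary network of positive loss.

### 3.2 Saturation

Le Roux and Bengio observed that a segment whose ends have opposite signs on an example must cross the unsaturated zone of that example. By (10), a twisted network does this for every example at every time. We can use this to drop all bounds on the input weights, provided the predictions have finite variation.

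**Theorem 5.** *Suppose the input coordinates are algebraically independent over $\mathbb Q(y_1,\dots,y_N)$, which for any given labels is true of almost all inputs. Let the initialization be twisted and nowhere flat. If (5) holds and $\liminf_t\|a_t\|_1<\infty$, then $L_t\to0$.*

*Proof.* Suppose $S=\{j:r_{\infty,j}\ne0\}$ is nonempty. For $j,l\in S$, put

$$u(V)=\tanh(V\cdot\tilde x_j)-\tanh(V\cdot\tilde x_l).$$

Let $\mathcal C$ be the set of limits of $u(V_n)$ along sequences with $\nabla\Phi_\infty(V_n)\to0$. We claim that $\mathcal C$ is countable.

If $V_n$ has a bounded subsequence, the limit is the value of $u$ at a critical point. By Lemma 3, there are countably many critical points with $w\ne0$, and $u=0$ when $w=0$.

If $|V_n|\to\infty$, pass to a subsequence along which every $V_n\cdot\tilde x_i$ converges in $[-\infty,\infty]$. At most $d$ of these limits are finite, so the corresponding $\tilde x_i$ are independent. Since $\nabla\Phi_\infty(V_n)\to0$, none of these indices lies in $S$. The limit of $u$ is then $0$ or $\pm2$, which proves the claim.

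Choose an arbitrarily small $\delta>0$ with $\pm\delta\notin\mathcal C$. By Theorem 1, for large $t$ no neuron has $|u(V_t(z))|=\delta$. Since $u$ is odd and $E$ is connected, (10) shows that $u\circ V_t$ has a zero. Hence $|u\circ V_t|<\delta$ on all of $E$, and so $u\circ V_t\to0$ uniformly.

This has two consequences. First,

$$|f_t(x_j)-f_t(x_l)|\le\|a_t\|_1\,\|u\circ V_t\|_\infty,$$

so the limiting predictions take a common value $c$ on $S$.

Second, fix $j\in S$ and use (10) to choose $z_t$ with $V_t(z_t)\cdot\tilde x_j=0$. Then $V_t(z_t)\cdot\tilde x_l\to0$ for all $l\in S$, and Theorem 1 gives

$$0=\lim_t\nabla\Phi_\infty(V_t(z_t))=\sum_{l\in S}(y_l-c)\,\tilde x_l.$$

The last coordinate shows that $c\in\mathbb Q(y_1,\dots,y_N)$. The first is then a nontrivial linear relation between input coordinates over this field, a contradiction. □

### 3.3 Twisted affine networks

Consider an affine network with $h$ pieces,

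$$f(x)=\beta+\frac1h\sum_{i=1}^ha^i\int_0^1\tanh\big(V^i(s)\cdot\tilde x\big)\,ds,\qquad V^i(s)=(1-s)V^i+sV^{i+1}.$$

Close it by $V^{h+1}=-V^1$ in place of $V^{h+1}=V^1$. Initialize it by $(a^i,V^i)=\theta_0(i/h)$ and $\beta=\beta_0$. Train it by gradient flow, with learning rate $h$ for $(a^i,V^i)$ and $1$ for $\beta$. Let $L_t^h$ be its loss.

**Corollary 1.** *Let $E=[0,1]$ with Lebesgue measure, and let $\theta_0(1)=-\theta_0(0)$. If the continuous network satisfies the assumptions of Theorem 4 or of Theorem 5, then*

$$\lim_{h\to\infty}\lim_{t\to\infty}L_t^h=0.$$

*Proof.* With the convention $(a^0,V^0)=-(a^h,V^h)$, the equations are $\dot\beta=\sum_jr_j$ and

$$\dot a^i=\int_0^1\Phi^r(V^i(s))\,ds,$$

$$\dot V^i=\int_0^1\Big((1-s)\,a^i\nabla\Phi^r(V^i(s))+s\,a^{i-1}\nabla\Phi^r(V^{i-1}(s))\Big)ds.$$

Fix $T$. As in Section 2.1, the solutions are bounded on $[0,T]$ uniformly in $h$. On bounded sets, the right-hand sides are Lipschitz in the maximum norm, again uniformly in $h$.

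By uniform continuity and (10), the sampled trajectory $\big(\beta_t,(\theta_t(i/h))_i\big)$ satisfies these equations on $[0,T]$ up to an error that vanishes as $h\to\infty$. Grönwall's lemma gives $L_T^h\to L_T$. The claim follows because $L^h_t$ is nonincreasing in $t$ and $L_T\to0$. □

## 4 Conclusions, Discussion, Future Work

The continuity of the hidden layer has a precise effect on optimization. For generic inputs, nowhere flat initializations and bounded trajectories, a network that fails to interpolate ends with at most as many units as its hidden layer has connected components. For a curve this leaves a single neuron, and a sign change in the closing condition removes that case.

We have not proved that the weights stay bounded, nor that the predictions always have finite variation. Theorem 5 shows that a twisted network can only fail if its predictions travel an infinite distance or its output weights diverge in mean. Whether either happens is left open.

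The proofs also give no rate. The part of the curve that escapes a bad configuration may have very small mass, so the training time and the number of pieces in Corollary 1 may be large. Inserting vertices where the polygon stretches would follow the continuous flow more closely than a fixed grid, and it would be interesting to know how many such a method needs.
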